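# Robust Conic Quadratic Optimization with Uncertain Probabilities: Tractability and the Growth of the Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust linear constraints are tractable for the standard $\phi$-divergence uncertainty regions. We study conic quadratic constraints, whose worst case is a convex maximization problem in the probabilities, and show that here the growth of $\phi$ matters. Suppose that $\phi$ grows linearly and satisfies two regularity conditions, as the Burg, Hellinger, $\chi^2$, and variation divergences do. Then, for each fixed $\varepsilon>0$, polynomially many convex programs yield a solution that, up to any given tolerance, is robust for radius $\rho$ and as good as the robust optimum for radius $(1+\varepsilon)\rho$. Their number depends neither on $\rho$ nor on the nominal distribution. For the Kullback–Leibler divergence with an empirical center and the usual confidence radius, quasi-polynomially many suffice. For the power divergences of order $\theta>1$ there is no polynomial-time scheme of this kind, unless P = NP (for $\theta\ge2$) or small-set expansion is polynomially solvable (for $\theta<2$). For the Burg, Hellinger, and $\chi^2$ divergences we also show that the exact problem is NP-hard and that, under the exponential time hypothesis, the scheme cannot extend to semidefinite constraints.

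*Key words:* robust optimization; $\phi$-divergence; conic quadratic programming; approximation scheme

## 1. Introduction

Since the work of El Ghaoui and Lebret (1997) and Ben-Tal and Nemirovski (1998), a central task of robust optimization has been to find the pairs of constraint type and uncertainty region that have a tractable robust counterpart. Linear constraints combine with essentially any tractable convex region. Conic quadratic constraints do not. A single ellipsoid is tractable, but a box already leads to an NP-hard problem. For an overview, see Ben-Tal et al. (2009).

When the uncertain parameter is a probability vector $p$, Ben-Tal et al. (2013) proposed to use a $\phi$-divergence ball around an estimate $q$. For smooth $\phi$ these balls are approximate confidence sets, and those authors proved that the standard divergences all give tractable counterparts for constraints that are linear in $p$. They closed by asking whether the approach extends to constraints in which $p$ appears nonlinearly. They also left open how $\phi$ should be chosen.

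In this paper we consider the constraint

$$\|A(x)p\|\le c(x)^Tp\qquad\text{for all } p \text{ in the ball}, \tag{1}$$

where $A(x)$ and $c(x)$ are affine in the decision $x$ and the norm is Euclidean. It covers convex quadratic functions of any number of moments, and worst-case regret under quadratic costs. Checking (1) means maximizing a convex function of $p$, so the duality argument for the linear case does not apply. Our main contribution is the following classification, in which $m$ is the number of scenarios.

- **Linear growth.** For regular $\phi$ (Definition 2) with $\lim\phi(t)/t<\infty$, the counterpart can be solved, up to a factor $1+\varepsilon$ in the radius and an arbitrary tolerance, by a number of convex programs that is polynomial for fixed $\varepsilon$. This covers the Burg, Hellinger, $\chi^2$, and variation divergences, and the Cressie–Read divergences of order below one.
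- **Growth $t\log t$.** For the Kullback–Leibler and J-divergences, with an empirical center and the usual confidence radius, the same method is quasi-polynomial in $m$.
- **Power growth.** For the Cressie–Read and $\chi$-divergences of order $\theta\ge2$, some fixed $\varepsilon>0$ is NP-hard to achieve. For $1<\theta<2$, no constant factor is achievable unless small-set expansion is polynomially solvable.

The modified $\chi^2$-distance, whose ball is an ellipsoid cut by the simplex, thus falls in the hard class, while the Burg divergence falls in the tractable one. We do not settle whether the Kullback–Leibler case is polynomial.

The positive result rests on the following observation. If $\phi$ grows linearly, a small amount of probability can be moved to any single scenario at a proportional cost. Enlarging the radius slightly therefore allows random perturbations of a violating $p$ that have mean zero and a large spread. By convexity, one of them increases the violation by an amount comparable to that spread. This gain pays for the errors of a coarse search.

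We turn to earlier work. Constraints that are concave in $p$ have exact counterparts by Fenchel duality (Ben-Tal et al. 2015, Postek et al. 2016). Other nonlinear criteria are treated by Sheriff and Mohajerin Esfahani (2023) and Jin et al. (2025). For constraints that are convex in the uncertain parameter, Ben-Tal et al. (2002) gave approximations for intersections of ellipsoids, and Zhen et al. (2022) and Bertsimas et al. (2023) gave general safe approximations. To our knowledge, none of these yields a factor close to one for a $\phi$-divergence ball. Bayraksan and Love (2015) identified linear growth as the condition under which an unobserved scenario can receive positive probability.

Several of our tools are known. Sparse approximation in a convex hull is due to Maurey (Pisier 1981) and was used for nonconvex optimization by Barman (2018). Applied directly, it gives an error proportional to the largest column of $A(x)$, which can far exceed the whole effect of the uncertainty when the radius is small. Enumeration over a few eigendirections appears in Vavasis (1992) and Arora et al. (2015), and rounding with random signs in Nemirovski et al. (1999). Our lower bounds build on hardness results for matrix norms (Barak et al. 2012, Hopkins and Li 2019, Bhattiprolu et al. 2023).

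Sections 2 and 3 introduce the problem and the uncertainty regions. Section 4 proves the approximation scheme, and §5 the lower bounds. Section 6 discusses implementation and an example, and §7 lists open questions.

## 2. Introduction to Robust Conic Quadratic Optimization

Let $U(\rho)\subset\mathbb R^m$, $m\ge2$, be a set of probability vectors that grows with $\rho$. The robust counterpart is

$$\mathrm{Opt}(\rho)=\min\{f^Tx\mid x\in[-1,1]^n,\ \|A_l(x)p\|\le c_l(x)^Tp\ \ \forall p\in U(\rho),\ l=1,\dots,L\}. \tag{2}$$

Let $e$ be the all-ones vector. Since $e^Tp=1$, terms and constraints that do not involve $p$ are included. So are convex quadratic constraints, because $\|y\|^2\le t$ is equivalent to $\|(2y,t-1)\|\le t+1$. We scale the data so that, on the box, $|f^Tx|$, the column norms of $A_l(x)$, and the absolute entries of $c_l(x)$ are at most $1/2$.

The difficulty lies in checking one constraint at one point.

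**Definition 1.** Let $Z$ have columns $z_1,\dots,z_m$ with $\|z_i\|\le1$, and let $|c_i|\le1$. The *separation problem with factor $\vartheta\ge1$ and tolerance $\eta>0$* is to do one of the following:

1. Exhibit $p\in U(\vartheta\rho)$ with $\|Zp\|>c^Tp$.
2. Assert, correctly, that $\|Zp\|\le c^Tp+\eta$ for all $p\in U(\rho)$.

We measure algorithms in *steps*. A step is one singular value decomposition, one convex program in $O(m)$ variables formed explicitly from $\phi$ and from linear and quadratic terms, or a polynomial amount of arithmetic. Steps are treated as exact. The lower bounds in §5 refer to ordinary polynomial time, with all data, including $\eta$, written in binary.

Table 1 compares our result with those for other regions. In the third and fourth rows the two sides of (1) are perturbed independently, and the factor refers to dilating the region.

**Table 1. Conic quadratic constraints for different uncertainty regions**

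| Region | Factor | Source |
|---|---|---|
| Convex hull of listed points | $1$ | Ben-Tal et al. (2009) |
| Ellipsoid | $1$ | Hildebrand (2007), Ben-Tal et al. (2009) |
| Intersection of $J$ concentric ellipsoids | $O(\sqrt{\log J})$ | Ben-Tal et al. (2002) |
| Box | constant | Ben-Tal et al. (2009) |
| Regular $\phi$-divergence of linear growth | $1+\varepsilon$ | Theorem 1 |

## 3. Introduction to $\phi$-Divergence Regions

### 3.1. Definition and Slope

Let $\phi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous, and finite on $(0,\infty)$, with $\phi(1)=0$. Put $\phi_\infty=\lim_{t\to\infty}\phi(t)/t$. For a probability vector $q$ and $\rho>0$, define

$$I(p)=\sum_iq_i\,\phi(p_i/q_i),\qquad U(\rho)=\{p\ge0\mid e^Tp=1,\ I(p)\le\rho\}.$$

A term with $q_i=0$ equals $p_i\phi_\infty$, with $0\cdot\infty=0$.

**Definition 2.** The function $\phi$ is *regular* if there are constants $C_\phi,c_\phi>0$ such that:

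- (R1) $\phi(t/2)\le C_\phi(t+\phi(t))$ for all $t>0$.
- (R2) Either $\phi$ is $C^3$ near $1$ with $\phi''(1)>0$, or $\phi(t)\ge c_\phi|t-1|$ for all $t$.

The first seven functions in Table 2 are regular. The last column summarizes Corollary 2 and Theorem 2, where the precise conditions are given.

**Table 2. Some $\phi$-divergences and the complexity of (1)**

| Divergence | $\phi(t)$ | $\phi_\infty$ | Factor $1+\varepsilon$ |
|---|---|---|---|
| Burg | $t-1-\log t$ | $1$ | polynomial |
| $\chi^2$ | $(t-1)^2/t$ | $1$ | polynomial |
| Hellinger | $(\sqrt t-1)^2$ | $1$ | polynomial |
| Variation | $\lvert t-1\rvert$ | $1$ | polynomial |
| Cressie–Read, $\theta<1$, $\theta\ne0$ | $\frac{1-\theta+\theta t-t^\theta}{\theta(1-\theta)}$ | $\frac1{1-\theta}$ | polynomial |
| Kullback–Leibler | $t\log t-t+1$ | $\infty$ | quasi-polynomial |
| J-divergence | $(t-1)\log t$ | $\infty$ | quasi-polynomial |
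| Cressie–Read, $\theta>1$ | as above | $\infty$ | hard |
| $\chi$-divergence, $\theta>1$ (modified $\chi^2$ if $\theta=2$) | $\lvert t-1\rvert^\theta$ | $\infty$ | hard |

Our bounds depend on the *effective slope* $s$. If $\phi_\infty<\infty$, let $s=\max\{1,\phi_\infty\}$. Otherwise, delete the scenarios with $q_i=0$, which cannot receive probability. Let $T\ge2$ be the least number with $q_{\min}\phi(T)\ge2\rho$, and let $s=\max\{1,\phi'_+(T)\}$.

In the second case, replacing $\phi$ beyond $T$ by its tangent leaves $U(r)$ unchanged for $r\le2\rho$. It also preserves regularity with constants independent of $T$. In §§3.2 and 4 we may therefore assume

$$\phi(t+h)\le\phi(t)+sh\qquad(t,h\ge0). \tag{3}$$

### 3.2. Geometry of the Uncertainty Region

Let $\phi$ be regular. In the smooth case we scale $\phi$ and $\rho$ so that $\phi''(1)=1$. Constants in $O(\cdot)$ depend only on the original $\phi$, and $\varepsilon\le1/5$ is sufficiently small in terms of $\phi$. Put $\mu=\min\{\rho,1\}$.

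For a set $B$ of scenarios, $p_B$ is $p$ with the entries outside $B$ set to zero, and $p(B)=e^Tp_B$. The $j$th unit vector is $\mathbf 1_j$. For $d$ supported on $\{i\mid q_i>0\}$, we write $|d|_q^2=\sum_id_i^2/q_i$.

We call an instance *curved* if the first alternative of (R2) holds and $\rho<1$, and *flat* otherwise.

In the curved case, fix $a\le1/4$, proportional to $\varepsilon$, such that $|\phi''-1|\le\varepsilon$ on $[1-2a,1+2a]$. Consider the Huber function

$$h(x)=\min_y\{y^2/2+a|x-y|\}.$$

The minimum is attained by truncating $x$ to $[-a,a]$. Since $h''=1$ inside this interval and $h$ is affine on either side,

$$\phi(t)-(1-\varepsilon)h(t-1)\quad\text{is convex and nonnegative.} \tag{4}$$

Scenario $i$ is *near* for $p$ if $q_i>0$ and $|p_i-q_i|\le aq_i$, and *far* otherwise. In the flat case all scenarios are far. In both cases, every $p\in U(2\rho)$ satisfies

$$\sum_{\rm far}|p_i-q_i|=O(\mu/\varepsilon). \tag{5}$$

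In the curved case this follows from (4) and $h(x)\ge a|x|/2$ for $|x|\ge a$. In the flat case it follows from (R2) or from $\|p-q\|_1\le2$. In the curved case (4) also gives

$$\sum_{\rm far}q_i=O(\rho/\varepsilon^2),\qquad\sum_{\rm near}\frac{(p_i-q_i)^2}{q_i}=O(\rho),\qquad\sum_{\rm near}q_i\,\phi'(p_i/q_i)^2=O(\rho). \tag{6}$$

**Lemma 1.** (a) *If $p\ge0$, $\nu'\ge0$, and $0\le\nu\le tp$ with $t\le1/2$, then*

$$I(p-\nu+\nu')\le I(p)+O\big(tI(p)+e^T\nu+s\,e^T\nu'\big).$$

(b) *In the curved case, let $p\in U(2\rho)$ and let $d$ vanish on the far scenarios of $p$. Suppose $|d_i|\le aq_i$, $|d|_q^2=O(\rho)$, and $|e^Td|\le t\rho$ with $t\le1/4$. Then $p'=p+d-(e^Td)p$ is a probability vector, and*

$$I(p')\le I(p)+\sum_{\rm near}\phi'(p_i/q_i)d_i+\tfrac{1+\varepsilon}2|d|_q^2+O(st\rho).$$

**Proof of Lemma 1.** For $x>0$ and $0\le y\le tx$, convexity and (R1) give

$$\phi(x-y)\le\phi(x)+(2y/x)\phi(x/2)\le\phi(x)+2C_\phi y+2C_\phi t\,\phi(x).$$

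Together with (3), this proves (a). For (b), Taylor's theorem bounds $I(p+d)$ by the first three terms, whose sum is $O(\rho)$ by (6). Since $p+d\ge p/2$, part (a) bounds the cost of subtracting $(e^Td)p$. Q.E.D.

Let $B_+=\{i\in B\mid q_i>0\}$ in the curved case and $B_+=\emptyset$ in the flat case. Let $H_B$ be the space of vectors $d$ supported on $B_+$ with $e^Td=0$, equipped with the norm $|\cdot|_q$.

**Lemma 2.** *If $q(B^c)=O(\mu/\varepsilon)$ and $p\in U(2\rho)$, then $p_B=q_B+d+\pi$, where $d\in H_B$, $|d|_q^2=O(\rho)$, $\pi$ is supported on $B$, and $\|\pi\|_1=O(\mu/\varepsilon)$.*

**Proof of Lemma 2.** If $B_+=\emptyset$, take $d=0$ and use (5). Otherwise let $d^0$ be the restriction of $p-q$ to the near scenarios in $B$. Since $e^T(p-q)=0$,

$$|e^Td^0|\le\sum_{\rm far}|p_i-q_i|+a\,q(B^c)=O(\mu/\varepsilon).$$

Take $d=d^0-(e^Td^0)q_B/q(B)$, the orthogonal projection of $d^0$ on $H_B$, and apply (5) and (6). Q.E.D.

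## 4. Conic Quadratic Robust Counterpart with $\phi$-Divergence Uncertainty

The following is our main result.

**Theorem 1.** *Let $\phi$ be regular and $\varepsilon,\eta\in(0,1)$. For every $q$ and $\rho$, the separation problem with factor $1+\varepsilon$ and tolerance $\eta$ can be solved deterministically in at most*

$$m^{(2s/\varepsilon)^C}\log^2(2/\eta)$$

*steps, where $s$ is the effective slope and $C$ depends only on $\phi$.*

We prove it with factor $1+5\varepsilon$, which suffices. The algorithm generates candidates $p$ and tests each one. We must show that some candidate violates the constraint and lies in $\bar U=U((1+5\varepsilon)\rho)$ whenever there is a

$$p^*\in U(\rho)\quad\text{with}\quad\|Zp^*\|>c^Tp^*+\eta.$$

We fix such a $p^*$ throughout the proof.

### 4.1. Preliminary Reduction

First minimize $c^Tp$ over $\bar U$. If the minimum is negative, the minimizer violates the constraint. Otherwise replace $c$ by $c+(\eta/2)e$. Then $c^Tp\ge\eta/2$ on $\bar U$, and it suffices to find $p\in\bar U$ at which

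$$F(p)=\frac{\|Zp\|^2-(c^Tp)^2}{2c^Tp}$$

is nonnegative. We have $F(p^*)\ge\eta/2$.

For any vector $w$, put $Z_w=Z-wc^T$ and $b_w=Z^Tw-\frac12(1+\|w\|^2)c$. Expanding the square gives

$$F(p)=\frac{\|Z_wp\|^2}{2c^Tp}+b_w^Tp. \tag{7}$$

### 4.2. Finding the Scale of the Problem

We look for $w$, and for scalings of $Z_w$ and $c$, under which some point has violation at least one while the quadratic part of (7) has bounded size. The linear part may be arbitrarily large.

Let $\mathcal D$ be the set of vectors $d$ that vanish on the far scenarios of $p^*$ and satisfy $|d_i|\le aq_i$, $|d|_q^2\le\rho$, and $|e^Td|\le\rho$. In the flat case $\mathcal D=\{0\}$. For a matrix $X$ with columns $x_i$, define

$$r(X)=\max\Big\{\max_{0\le\nu\le p^*,\ e^T\nu=\mu}\ \sum_i\nu_i\|x_i\|,\ \ \max_{d\in\mathcal D}\|Xd\|\Big\}.$$

Let $\tau$ be a sufficiently small constant multiple of $\varepsilon/s$.

**Lemma 3.** *If $Xp^*=0$, there is a random vector $\Delta$ with finitely many values such that:*

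(a) *$\mathbb E\Delta=0$, and always $p^*+2\Delta\in U((1+\varepsilon)\rho)$.*

(b) *$\mathbb E\|X\Delta\|\ge\tau\,r(X)$.*

(c) *Each value satisfies $\Delta\le p^*+\beta\mathbf 1_j$ for some $j$ and $\beta\ge0$, where $\beta\|x'_j\|\le\|X'\Delta\|+r(X')$ for every matrix $X'$ with $X'p^*=0$.*

**Proof of Lemma 3.** Suppose first that $r(X)$ is attained by $\nu$. Let

$$\Delta=\begin{cases}\tau(\mu p^*-\nu)&\text{with probability }1/2,\\ \tau(2\mu\mathbf 1_j-\nu-\mu p^*)&\text{with probability }\nu_j/(2\mu),\quad j=1,\dots,m.\end{cases}$$

Then $\mathbb E\Delta=0$ and $e^T\Delta=0$. By Lemma 1(a), $I(p^*+2\Delta)\le\rho+O(s\tau\rho)$, which gives (a). The triangle inequality gives

$$\mathbb E\|X\Delta\|=\frac\tau2\sum_j\frac{\nu_j}\mu\big(\|X\nu\|+\|2\mu x_j-X\nu\|\big)\ge\tau\sum_j\nu_j\|x_j\|.$$

For (c), take $\beta=0$ for the first value. For the others take $\beta=2\tau\mu$, and use $X'\Delta=\beta x'_j-\tau X'\nu$ and $\|X'\nu\|\le r(X')$.

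If instead $r(X)$ is attained by $d\in\mathcal D$, let $\Delta=\pm\tau(d-(e^Td)p^*)$ with equal probabilities. Then (a) follows from Lemma 1(b) and (6), (b) holds with equality, and (c) holds with $\beta=0$. Q.E.D.

Given a set $B$ and a probability vector $\hat p$, we measure matrices by the seminorm

$$S(X)=\max\Big\{\mu\max_{i\in B}\|x_i\|,\ \ \max_{d\in H_B,\ |d|_q^2\le\rho}\|Xd\|,\ \ \sum_{i\notin B}\hat p_i\|x_i\|,\ \ \|X\hat p\|\Big\}. \tag{8}$$

Let $M$ be a sufficiently large constant multiple of $s^2/\varepsilon^5$, and let $\delta=1/(24M^2)$.

**Proposition 1.** *One can compute a list of $O(m^3\delta^{-1}\log^2(2/\eta))$ tuples $(B,w,R,\gamma)$, in as many steps, with the following property. For some tuple and some $\hat p\in U((1+\varepsilon)\rho)$, the scaled data $Y=Z_w/R$ and $\tilde c=c/\gamma$ satisfy*

$$S(Y)\le M,\qquad S(\tilde c^T)\le M,\qquad(1-\delta)^2\le\tilde c^T\hat p\le1-\delta,\qquad\gamma F(\hat p)\ge R^2. \tag{9}$$

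**Proof of Proposition 1.** Put $\gamma^*=c^Tp^*$ and $u=Zp^*/\gamma^*$. The matrices $X=Z_u$ and $X'=c^T-\gamma^*e^T$ both annihilate $p^*$. Write $r=r(X)$.

*Choice of $\hat p$.* Any $\Delta$ from Lemma 3 satisfies $c^T\Delta\ge-\gamma^*/2$, because $c^T(p^*+2\Delta)>0$. As $c^T\Delta$ has mean zero, $\mathbb E|c^T\Delta|\le\gamma^*$. Applying Lemma 3 to $X'$ therefore gives

$$r(X')\le\gamma^*/\tau.$$

Now apply Lemma 3 to $X$. By (7),

$$F(p^*+\Delta)=F(p^*)+b_u^T\Delta+Q,\qquad Q=\frac{\|X\Delta\|^2}{2c^T(p^*+\Delta)}.$$

The Cauchy–Schwarz inequality gives $\mathbb EQ\ge\tau^2r^2/(2\gamma^*)$. Fix a value of $\Delta$ for which $b_u^T\Delta+Q/2\ge\mathbb EQ/2$. Put

$$\hat p=p^*+\Delta,\qquad\hat\gamma=c^T\hat p\ge\gamma^*/2,\qquad\hat R=(\hat\gamma F(\hat p))^{1/2}.$$

Then $\hat p\in U((1+\varepsilon)\rho)$ and $F(\hat p)\ge\eta/2+\mathbb EQ/2+Q/2$. Hence

$$\hat R^2\ge\eta^2/4+\tau^2r^2/8+\|X\Delta\|^2/4. \tag{10}$$

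Since $2\hat R^2+\hat\gamma^2=\|Z\hat p\|^2\le1$, both $\hat R$ and $\hat\gamma$ lie in $[\eta/2,1]$.

*Choice of $B$.* Let

$$G=\{i\mid\mu\|x_i\|\le r,\ \ \mu|c_i-\gamma^*|\le\gamma^*/\tau\}.$$

By the definition of $r(\cdot)$, each of the two conditions fails on a set of $p^*$-probability less than $\mu$. Thus $p^*(G^c)\le2\mu$. If $G$ is empty, take $B=\emptyset$. Otherwise choose $j\in G$ with $|c_j|$ maximal, put $v=z_j/c_j$ (or $v=0$ if $c_j=0$), and let

$$B=\{i\mid|c_i|\le|c_j|,\ \ \mu\|z_i-c_iv\|\le2r\}.$$

As $j$ and the threshold vary, at most $m^2+1$ sets arise, and they can be listed without knowing $p^*$.

For $|c_i|\le|c_j|$ we have $z_i-c_iv=x_i-(c_i/c_j)x_j$, reading $0/0$ as $0$. It follows that $G\subset B$, and that on $B$

$$\mu\|x_i\|\le3r,\qquad\mu|c_i-\gamma^*|\le3\gamma^*/\tau.$$

Moreover $p^*(B^c)\le2\mu$. Near scenarios have $q_i\le2p_i^*$, so (5) gives $q(B^c)=O(\mu/\varepsilon)$.

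*Size of $X$ and $c$.* The first entry of (8) is at most $3r$, and the fourth equals $\|X\Delta\|$. By Lemma 3(c) and $p^*(B^c)\le2\mu$, the third is at most $5r+\|X\Delta\|$.

The second entry vanishes in the flat case. In the curved case, take $d\in H_B$ with $|d|_q^2\le\rho$. Obtain $d'$ by deleting the entries that are far for $p^*$ or have $|d_i|>aq_i$. By (6),

$$\|d-d'\|_1\le\Big(\rho\sum_{\rm far}q_i\Big)^{1/2}+\rho/a=O(\rho/\varepsilon).$$

Hence $d'$ lies in $O(1/\varepsilon)\cdot\mathcal D$, and $\|Xd\|\le\|Xd'\|+(3r/\rho)\|d-d'\|_1=O(r/\varepsilon)$.

The same estimates hold for $X'$, with $\gamma^*/\tau$ in place of $r$. Using (10), $|X'\Delta|\le3\hat\gamma$, and $S(e^T)\le1$, we obtain

$$S(X)=O\Big(\frac{\hat R}{\tau\varepsilon}\Big),\qquad S(c^T)=O\Big(\frac{\hat\gamma}{\tau\varepsilon}\Big). \tag{11}$$

*Choice of $w$.* If $c^T\hat p_{B^c}\ge\hat\gamma/2$, then some $i\notin B$ has $c_i>0$ and $\|x_i\|/c_i\le2S(X)/\hat\gamma$. Take $w=z_i/c_i$, so that $w-u=x_i/c_i$.

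Otherwise let $p'$ maximize $c^Tp_B$ over $U(2\rho)$. Then $c^Tp'_B\ge\hat\gamma/2$. Take $w=Zp'_B/(c^Tp'_B)$, so that $w-u=Xp'_B/(c^Tp'_B)$. We have $\|X\hat p_B\|\le2S(X)$, and Lemma 2, applied to $p'$ and to $\hat p$, gives $\|X(p'_B-\hat p_B)\|=O(S(X)/\varepsilon)$.

In both cases $\|w-u\|=O(S(X)/(\varepsilon\hat\gamma))$, and for each $B$ there are at most $m+1$ candidates for $w$. By (11),

$$S(Z_w)\le S(X)+\|w-u\|\,S(c^T)=O\big(\hat R/(\tau^2\varepsilon^3)\big).$$

*Choice of the scales.* Take for $R$ a power of two in $(\hat R/2,\hat R]$. Take for $\gamma$ an integer power of $1-\delta$ with $\hat\gamma/\gamma\in[(1-\delta)^2,1-\delta]$. There are $O(\delta^{-1}\log^2(2/\eta))$ possible pairs, and (9) follows. Q.E.D.

### 4.3. Solving the Scaled Problem

**Proof of Theorem 1.** We run the following procedure for every tuple in the list, skipping infeasible programs. We analyze it for a tuple satisfying (9).

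Put $\rho_1=(1+\varepsilon)\rho$, $b=\gamma b_w/R^2$, and

$$\Phi(p)=\tfrac12\|Yp\|^2+b^Tp.$$

By (7), $\gamma F(p)/R^2=\|Yp\|^2/(2\tilde c^Tp)+b^Tp$. Thus (9) implies $\Phi(\hat p)\ge1-2\delta M^2$, and it suffices to find

$$p\in\bar U\quad\text{with}\quad\tilde c^Tp\le1\quad\text{and}\quad\Phi(p)\ge0. \tag{12}$$

Let $\zeta$ be a sufficiently small constant multiple of $M^{-3}$, and let $D=\lceil M^2/(\varepsilon^4\zeta^2)\rceil$.

*A family of convex programs.* Let $d^1,\dots,d^D$ be leading orthonormal right singular vectors of $Y$ restricted to $H_B$, with squared singular values $\sigma_1\ge\dots\ge\sigma_D=:\sigma$. If $\dim H_B<D$, take a full basis and put $\sigma=0$.

For $d$ supported on $B_+$, let $\Pi d$ be its orthogonal projection on the orthogonal complement of these vectors in $H_B$. Then $\|Y\Pi d\|^2\le\sigma|d|_q^2$. Put $\lambda=\sigma/(1-\varepsilon)$ and

$$J(p,d)=I(p)+(1-\varepsilon)\sum_{i\in B_+}\Big[\frac{d_i^2}{2q_i}+a|p_i-q_i-d_i|-q_i\,h\Big(\frac{p_i}{q_i}-1\Big)\Big].$$

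We have $J(p,d)\ge I(p)$, with equality when each $d_i$ is the truncation of $p_i-q_i$ to $[-aq_i,aq_i]$. By (4), the function $J(p,d)-\frac{1-\varepsilon}2|d|_q^2$ is jointly convex and nonnegative. For each vector $g$, the following problem in $(p,d)$ therefore has a concave objective and convex constraints:

$$\begin{aligned}\max\ \ &\tfrac12\|g+Y\Pi d\|^2+b^Tp-\lambda J(p,d)\\ \text{s.t. }\ &p\ge0,\quad e^Tp=1,\quad J(p,d)\le\rho_1,\quad\tilde c^Tp\le1-\delta,\\ &\|Yp\|\le M,\quad\|Yp-g-Y\Pi d\|\le\delta.\end{aligned} \tag{13}$$

*Enumeration of $g$.* Let $\hat d$ be the truncation of $\hat p-q$ on $B_+$, and let $\pi=\hat p_B-q_B-\hat d$. Then $|\hat d|_q^2=O(\rho)$, and $\|\pi\|_1=O(\mu/\varepsilon)$ by (5). Write

$$\hat g:=Y\hat p-Y\Pi\hat d=Y(q_B+\hat d-\Pi\hat d)+Y(\pi+\hat p_{B^c}).$$

By (8) and (9), the second term is a combination of the normalized nonzero columns of $Y$, with coefficients of total absolute value $O(M/\varepsilon)$. The first term lies in $V=\operatorname{span}\{Yq_B,Yd^1,\dots,Yd^D\}$. Its norm is $O(M/\varepsilon)$, because $\|\hat g\|=O(M)$.

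Let $\mathcal A$ consist of zero and, with both signs, the normalized columns of $Y$ and an orthonormal basis of $V$. We have shown that $\hat g\in\Lambda\operatorname{conv}\mathcal A$ for a known $\Lambda=O(\sqrt D\,M/\varepsilon)$.

Following Maurey, average $K=\lceil\Lambda^2/\delta^2\rceil$ independent random elements of $\Lambda\mathcal A$ with mean $\hat g$. The mean squared error is at most $\Lambda^2/K\le\delta^2$. So among the at most $(2m+2D+3)^K$ possible averages there is a $g$ with $\|g-\hat g\|\le\delta$. We solve (13) for all of them.

For this $g$, the pair $(\hat p,\hat d)$ is feasible. On the feasible set, $\frac12\|g+Y\Pi d\|^2$ and $\frac12\|Yp\|^2$ differ by at most $2\delta M$. An optimal solution $(p,d)$ therefore satisfies

$$\Phi(p)+\lambda(\rho_1-I(p))\ge\Phi(\hat p)-4\delta M\ge3/4. \tag{14}$$

If $\lambda\rho_1\le3/4$, then $p$ satisfies (12). This includes the flat case. Assume from now on that $\lambda\rho_1>3/4$, so that $\mu=\rho$ and $1/\sigma=O(\rho)$.

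*Using the remaining radius.* Put $\ell=(\rho_1-I(p))/(1-\varepsilon)$. For a sign vector $\omega\in\{-1,1\}^D$, let

$$d^\omega=\sqrt{2\ell/D}\ \sum_j\omega_jd^j.$$

Then $e^Td^\omega=0$, $|d^\omega|_q^2=2\ell$, $\|Yd^\omega\|=O(M)$, and

$$\tfrac12\|Yd^\omega\|^2\ge\ell\sigma=\lambda(\rho_1-I(p)). \tag{15}$$

The vectors $v_j=Yd^j/\sqrt{\sigma_j}$ are orthonormal. Let $y_i$ be the columns of $Y$, and let $\bar y=Yq_B/q(B)$. Applying the adjoint of $Y$ on $H_B$ to $v_j$ gives

$$d^j_i=q_i\,v_j^T(y_i-\bar y)/\sqrt{\sigma_j}\qquad(i\in B_+).$$

By Bessel's inequality, $\sum_j(d_i^j/q_i)^2\le(2M/\rho)^2/\sigma=O(M^2/\rho)$.

Let $\omega$ be uniformly random, and put $\xi_i=d_i^\omega/q_i$ on $B_+$ and $\xi_i=0$ elsewhere. Then $\mathbb E\xi_i^2=O(M^2/D)$. Since $\mathbb E\xi_i^4\le3(\mathbb E\xi_i^2)^2$, we also have $\mathbb E\sum_iq_i\xi_i^4=O(\rho M^2/D)$.

Obtain $d'$ from $d^\omega$ by deleting the entries that are far for $p$ or have $|\xi_i|>a$. By (6) and the choice of $D$,

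$$\mathbb E\|d^\omega-d'\|_1\le\sum_{\rm far}q_i\,\mathbb E|\xi_i|+a^{-3}\,\mathbb E\sum_iq_i\xi_i^4=O(\zeta\rho).$$

A linear functional of norm $t$ on $H_B$ has mean absolute value at most $t\sqrt{2\ell/D}$ at $d^\omega$. Hence (9) and (6) give

$$\mathbb E|\tilde c^Td^\omega|=O(\zeta),\qquad\mathbb E\Big|\sum_{\rm near}\phi'(p_i/q_i)d_i^\omega\Big|=O(\zeta\rho).$$

By Markov's inequality, one $\omega$ satisfies all three bounds without expectations. For this $\omega$, put $\Delta=d'-(e^Td')p$. Then $|e^Td'|=O(\zeta\rho)$ and $|\sum_{\rm near}\phi'(p_i/q_i)d'_i|=O(\zeta\rho)$. Lemma 1(b) shows that $p\pm\Delta$ are probability vectors with

$$I(p\pm\Delta)\le I(p)+(1+\varepsilon)\ell+O(s\zeta\rho)\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\rho+O(s\zeta\rho)\le(1+5\varepsilon)\rho.$$

On $B$ we have $\|y_i\|,|\tilde c_i|\le M/\rho$. Also $\|Yp\|\le M$ and $0<\tilde c^Tp\le1$. Therefore

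$$\|Y\Delta-Yd^\omega\|=O(\zeta M),\qquad|\tilde c^T\Delta|=O(\zeta M)\le\delta.$$

In particular $\tilde c^T(p\pm\Delta)\le1$. By (14) and (15),

$$\tfrac12\big(\Phi(p+\Delta)+\Phi(p-\Delta)\big)=\Phi(p)+\tfrac12\|Y\Delta\|^2\ge3/4-O(\zeta M^2)\ge0.$$

So one of $p\pm\Delta$ satisfies (12), and we find it by trying all $2^D$ sign vectors.

The numbers $M$, $1/\delta$, $D$, and $K$ are polynomial in $s/\varepsilon$. Multiplying the numbers of tuples, averages, and sign vectors gives the stated bound. Q.E.D.

We derive two corollaries. The first passes from separation to optimization.

**Corollary 1.** *Let $\phi$ be regular. With $O(Ln^2\log(2n/\eta))$ calls to the algorithm of Theorem 1, one can either conclude that (2) is infeasible for radius $(1+\varepsilon)\rho$, or find $x\in[-1,1]^n$ with*

$$f^Tx\le\mathrm{Opt}((1+\varepsilon)\rho)+\eta,\qquad\|A_l(x)p\|\le c_l(x)^Tp+\eta\quad\forall p\in U(\rho),\ \forall l.$$

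**Proof of Corollary 1.** Run the ellipsoid method on the box. At a center $x$ in the box, apply Theorem 1 to each pair $A_l(x)$, $c_l(x)+(\eta/2)e$, with tolerance $\eta/2$. If a violating $p$ is returned, cut with the convex function $\|A_l(\cdot)p\|-c_l(\cdot)^Tp-\eta/2$. Otherwise accept $x$ and cut with the objective. Return the best accepted point, or report infeasibility if there is none.

Suppose $x^*$ is optimal for radius $(1+\varepsilon)\rho$, and shrink the box toward $x^*$ by the factor $\eta/4$. No constraint cut removes a point of the shrunken box, and its objective values exceed $f^Tx^*$ by at most $\eta/4$. After $O(n^2\log(2n/\eta))$ iterations the ellipsoid has smaller volume than this box. Some point of it has then been removed by an objective cut, made at an accepted point that is at least as good. Q.E.D.

**Corollary 2.** (a) *For the Burg, $\chi^2$, Hellinger, and variation divergences, and for each Cressie–Read divergence of order $\theta<1$, the number of steps in Corollary 1 is, for fixed $\varepsilon$, polynomial in $m$, $n$, $L$, and $\log(1/\eta)$, uniformly in $q$ and $\rho$.*

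(b) *For the Kullback–Leibler and J-divergences, let $q$ be an empirical distribution of $N$ observations, and let $\rho\le\phi''(1)\chi^2_{m-1,1-\alpha}/(2N)$ with $\alpha$ fixed. Then separation takes $m^{(\log(2m)/\varepsilon)^{O(1)}}\log^2(2/\eta)$ steps, uniformly in $N$.*

**Proof of Corollary 2.** In (a), $s$ is a constant. In (b), $\phi'(T)\le1+\log T$ and $T=O(1+\rho/q_{\min})$. Since $q_{\min}\ge1/N$ and $\chi^2_{m-1,1-\alpha}=O(m)$, we get $s=O(\log(2m))$. Q.E.D.

## 5. Limits to the Tractability of the Robust Counterpart

Theorem 1 raises three questions:

1. Is there a polynomial scheme when $\phi$ grows like a power?
2. Can the enlargement of the radius be avoided?
3. Does the result extend to semidefinite or indefinite quadratic constraints?

Under standard complexity assumptions, all three answers are negative. We write $\|A\|_{\theta\to\theta'}=\max\{\|Ax\|_{\theta'}\mid\|x\|_\theta\le1\}$ and use the following known results.

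**Proposition 2.** (a) *For $1<\theta<2$, a polynomial-time constant-factor approximation of $\|A\|_{\theta\to2}=\|A^T\|_{2\to\theta/(\theta-1)}$ yields a polynomial-time algorithm for the small-set expansion problem* (Hopkins and Li 2019, Theorem 1.6, extending Barak et al. 2012).

(b) *For $\theta>2$, it is NP-hard to approximate $\|A\|_{\theta\to2}$ within some constant factor larger than one* (Bhattiprolu et al. 2023).

(c) *Under the exponential time hypothesis, $\|A\|_{2\to4}$ has no polynomial-time constant-factor approximation* (Barak et al. 2012, Theorem 2.5).

Small-set expansion was conjectured to be hard by Raghavendra and Steurer (2010). We mean it in the form used by Hopkins and Li (2019).

Put $V(\rho)=\max\{\|Zp\|\mid p\in U(\rho)\}$. Bisection over $c=te$ turns a separation algorithm into one that computes a number between $V(\rho)-2\eta$ and $V(\vartheta\rho)+\eta$. Below, $\eta$ is always chosen negligibly small, and the data are rescaled to meet Definition 1.

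**Theorem 2.** *Suppose that $\phi(0)<\infty$ and $\phi(t)/t^\theta\to c_0\in(0,\infty)$ for some $\theta>1$.*

(a) *If $\theta\ge2$, separation is NP-hard for some fixed factor $\vartheta>1$.*

(b) *If $\theta<2$, polynomial-time separation with any fixed factor yields a polynomial-time algorithm for small-set expansion.*

**Proof of Theorem 2.** Let $A$ have columns $a_1,\dots,a_n$, and put

$$\|A\|^+=\max\{\|Ax\|\mid x\ge0,\ \|x\|_\theta\le1\}.$$

We first show that separation with factor $\vartheta$ approximates $\|A\|^+$ within any fixed factor larger than $\vartheta^{1/\theta}$.

Take scenarios $0,\dots,n$ with $z_0=0$ and $z_j=a_j$. For $T\ge1$ and $\beta=1/(4nT)$, let $q_j=\beta$ for $j\ge1$, and let $\rho=c_0\beta T^\theta$. Rounding $\rho$ to a nearby rational does not affect the argument. Write $p_j=\beta Tx_j$.

For each small $\zeta>0$ there is a constant $C_\zeta$ with $|\phi(t)-c_0t^\theta|\le\zeta c_0t^\theta+C_\zeta$ for all $t\ge0$. The contribution of scenarios $1,\dots,n$ to $I(p)/\rho$ thus differs from $\|x\|_\theta^\theta$ by at most

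$$\zeta\|x\|_\theta^\theta+nC_\zeta/(c_0T^\theta).$$

The contribution of scenario $0$ is nonnegative. It is $O(nT^{1-\theta})$ when $\|x\|_\theta\le1$, because then $|p_0-q_0|\le n\beta T=1/4$ and $\phi$ is Lipschitz on $[1/2,3/2]$.

Choose $T$ polynomial in $n$ so that the two terms involving $T$ sum to at most $\zeta$. Then every $x\ge0$ with $\|x\|_\theta^\theta\le1-3\zeta$ gives a point of $U(\rho)$. Conversely, every point of $U(\vartheta\rho)$ has $\|x\|_\theta^\theta\le(\vartheta+\zeta)/(1-\zeta)$. Since $Zp=\beta TAx$, the claim follows.

We have $\|[A,-A]\|^+=\|A\|_{\theta\to2}$, so Proposition 2 settles all cases with $\theta\ne2$.

For $\theta=2$ we use maximum cut in cubic graphs, which is NP-hard to approximate within some constant factor (Alimonti and Kann 2000). Let $\mathcal L$ be the Laplacian of such a graph on $n$ vertices. Then $\|\mathcal L\|\le6$, and

$$\kappa=\max_{\omega\in\{-1,1\}^n}\omega^T\mathcal L\omega/n\in[3,6]$$

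is proportional to the maximum cut. For a unit vector $x=(x^+,x^-)\ge0$, put $y=x^+-x^-$ and $v=x^++x^-$. Consider the sum of squares

$$Q(x)=y^T\mathcal Ly+W\big[(e^Tv)^2/n+2\|y\|^2\big].$$

The bracket equals $3-t^2$, where $t^2=2(x^+)^Tx^-+\operatorname{dist}(v,\mathbb Re)^2$. Here $v$ is within $O(t)$ of $e/\sqrt n$, and $\|v-|y|\|^2\le4(x^+)^Tx^-$. So $y$ is within $O(t)$ of $\omega/\sqrt n$ for some sign vector $\omega$, and

$$Q(x)\le\kappa+3W+O(t)-Wt^2\le\kappa+3W+O(1/W).$$

An optimal cut attains $\kappa+3W$. For a large constant $W$, a sufficiently accurate constant-factor approximation of $\max Q$ therefore approximates $\kappa$ to any prescribed accuracy. Q.E.D.

The next theorem answers questions 2 and 3. Each part applies to the Burg, $\chi^2$, and Hellinger divergences. In (b) and (c), separation is defined as in Definition 1 for the stated type of constraint.

**Theorem 3.** (a) *If $\phi$ is $C^4$ near $1$, with rational $\phi''(1)>0$ and rational $\phi'''(1)\ne0$, then separation for (1) is NP-hard with factor $1+m^{-8}$, and hence with factor $1$.*

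(b) *If $\phi$ is $C^2$ near $1$ with $\phi''(1)>0$, then, under the exponential time hypothesis, the constraint $\sum_ip_iA_i\preceq0$ has no polynomial-time separation with any fixed factor.*

(c) *If $\phi_\infty<\infty$, separation for $p^TQp\ge0$ with indefinite $Q$ is NP-hard for every factor.*

**Proof of Theorem 3.** In (a) and (b) we normalize $\phi''(1)=1$.

(a) Take a graph with clique number $\kappa\ge2$, and give $u$ one coordinate for each vertex and each edge. By the theorem of Motzkin and Straus (1965), the cubic form $P(u)=\sum_{\text{edges }ij}u_iu_ju_{ij}$ has maximum $\sqrt{2(1-1/\kappa)/27}$ on the unit sphere (Nesterov 2003).

For each edge $ij$, take as scenarios the four vectors $\pm\mathbf 1_i\pm\mathbf 1_j\pm\mathbf 1_{ij}$ whose signs have product $1$. Add pairs of opposite coordinate vectors until $\sum_iz_iz_i^T$ is a multiple of the identity. Let $q$ be uniform. For every unit $u$, the numbers $y_i=u^Tz_i$ are bounded by $\sqrt3$. They have mean zero, a variance $\sigma^2$ that does not depend on $u$, and third moment $m_3=24P(u)/m$.

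Let $\rho=\sigma^2t^2/2$ with $t$ small. Near zero, the conjugate of $\phi$ is $\phi^*(x)=x+x^2/2-\phi'''(1)x^3/6+O(x^4)$. For $p\in U(\rho)$, Fenchel's inequality gives

$$p^Ty\le\frac1t\Big(\rho+\sum_iq_i\phi^*(ty_i)\Big)=\sigma^2t-\phi'''(1)m_3t^2/6+O(t^3).$$

For the reverse bound take $p_i=q_i(1+t'y_i)$, where $t'=t-\phi'''(1)m_3t^2/(6\sigma^2)-Ct^3$. Since $m_3=O(\sigma^2)$, Taylor expansion shows that $I(p)\le\rho$ for a large constant $C$. Also $p^Ty=\sigma^2t'$. Maximizing over $u$ yields

$$V(\rho)=\sigma^2t+\frac{4|\phi'''(1)|}m\,t^2\sqrt{2(1-1/\kappa)/27}+O(t^3).$$

Take $t=m^{-4}$. Distinct values of $\kappa$ change the middle term by at least a constant times $m^{-11}$. The error term and the enlargement of the radius contribute $O(m^{-12})$. Separation therefore determines $\kappa$.

(b) Let $a_1^T,\dots,a_n^T$ be the rows of $A$. Take $2n$ equally likely scenarios with matrices $A_i=\pm a_ja_j^T$. If $n\vartheta\rho$ is below a constant depending on $\phi$, then for $r\le\vartheta\rho$ the set $U(r)$ lies between the Euclidean balls around $q$ in $\{e^Tp=1\}$ of squared radii $r/(2n)$ and $2r/n$. Hence $\max_{p\in U(r)}\lambda_{\max}(\sum_ip_iA_i)$ is within a constant factor of

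$$\sqrt{r/n}\ \max_{\|u\|=1}\Big(\sum_j(a_j^Tu)^4\Big)^{1/2}=\sqrt{r/n}\ \|A\|_{2\to4}^2.$$

Subtract a multiple of the identity from every $A_i$, bisect on this multiple, and apply Proposition 2(c).

(c) Let $q=(1,0,\dots,0)$ and $\rho=1$, and write $p=(p_0,x)$. The set $U(1)$ contains all probability vectors with $e^Tx$ below a positive constant. If $A$ is the adjacency matrix of a graph with clique number $\kappa$, the minimum of $x^T(ee^T-A)x$ on the simplex is $1/\kappa$ (Motzkin and Straus 1965). Thus the constraint

$$x^T\big(j(ee^T-A)-ee^T\big)x\ge0$$

holds for all $x\ge0$ if $\kappa\le j$. If $\kappa>j$, it is violated on $U(1)$ by at least a constant times $1/j$. Q.E.D.

## 6. Implementation Issues and an Example

### 6.1. Implementation Issues

The factor $1+\varepsilon$ has a statistical meaning. The confidence radius is proportional to $1/N$. The solution of Corollary 1 is feasible, up to $\eta$, on the whole confidence set. Its objective value is no worse, again up to $\eta$, than if the radius had been computed from $N/(1+\varepsilon)$ observations.

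The exponent in Theorem 1 is a polynomial of high degree in $s/\varepsilon$, and we have not tried to reduce it. The theorem establishes tractability in the sense of §2, but the algorithm is not practical as stated.

### 6.2. Minimax Regret Example

Suppose that decision $x$ costs $x^THx-2x^T\xi_i$ in scenario $i$, with $H$ positive definite. This describes, for example, a producer with quadratic costs and uncertain prices. Compared with the best unconstrained decision for $p$, the regret of $x$ is

$$\Big\|\sum_ip_i\big(H^{1/2}x-H^{-1/2}\xi_i\big)\Big\|^2.$$

Minimizing the square root of the worst-case regret over a box is, after scaling, a problem of the form (2).

Here the guarantee on the radius gives a guarantee on the value. If $p\in U((1+\varepsilon)\rho)$, then $(p+\varepsilon q)/(1+\varepsilon)\in U(\rho)$ by convexity. The triangle inequality then gives

$$V((1+\varepsilon)\rho)\le(1+2\varepsilon)V(\rho).$$

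For the divergences of Corollary 2(a), polynomially many steps therefore yield a decision whose worst-case regret is within a factor $(1+2\varepsilon)^2$ of the minimum, up to the tolerance. For the modified $\chi^2$-distance, the proof of Theorem 2 shows that even evaluating the worst-case regret of a given decision within some fixed factor is NP-hard.

## 7. Concluding Remarks

The standard divergences are all tractable for linear constraints, but they separate on conic quadratic ones. Regular divergences of linear growth admit an approximation scheme in the radius. Power divergences of order above one do not, under the complexity assumptions of Theorem 2. This gives a computational reason to prefer the Burg, Hellinger, or $\chi^2$ divergence when probabilities enter through a norm or a convex quadratic function.

Three questions remain. The first is whether the Kullback–Leibler divergence admits a polynomial scheme, and more generally where between linear and power growth tractability ends. The second is whether the degree of the polynomial in Corollary 2(a) can be made independent of $\varepsilon$. The third is whether the same guarantee can be achieved by one explicit conic reformulation, without a separation procedure.
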